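\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Sp}{\mathcal{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\List}{\textsc{List}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Computing Elementary Flux Modes in Output-Polynomial Time\\ Using Network Translations of Bounded Deficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the deficiency of a chemical reaction network controls the cost of computing its elementary flux modes, a problem for which no algorithm polynomial in the input and output is known. If some structural translation of the network has deficiency $\delta$, then its $N$ modes can be listed in time $(N+1)^{\delta+1}$ times a fixed polynomial in the size of the stoichiometric matrix. The algorithm is given only this matrix and does not need to find the translation. When the translation is known, its stoichiometric generators can be listed on their own, in time polynomial in their number. We also obtain output-polynomial algorithms in the presence of a bounded number of currency species, for all bounded-rank perturbations of generalized network matrices, and for modular networks whose total deficiency is unbounded. No assumption of nondegeneracy, weak reversibility, or unitary modes is made.
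\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{chemical reaction network} (CRN) records how a collection of reactions converts a collection of species. Whatever kinetics is assumed, the reaction rates at a steady state form a nonnegative vector in the kernel of the stoichiometric matrix $\Gamma$. The nonzero vectors of this kind with minimal support are the \emph{elementary flux modes} \cite{SH}. They generate all steady state fluxes, and they are the starting point of metabolic pathway analysis and of stoichiometric network analysis \cite{Clarke}.

A second structural theory is built on the \emph{deficiency} \cite{Feinberg,Horn}. \emph{Network translation} \cite{J} can lower the deficiency by adding complexes to both sides of individual reactions, and translations of deficiency zero are used to parametrize steady states \cite{JMP}. The two theories meet in the algorithms of Tonello and Johnston \cite{TJ} and of Johnston and Burton \cite{JB}, which compute the modes and then try to turn them into cycles of the reaction graph. The latter algorithm is also the translation step of the recent package CRITERIA \cite{VRH}. None of these methods comes with a bound on the cost of obtaining the modes.

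Since there may be exponentially many modes, the natural goal is an \emph{output-polynomial} algorithm, whose running time is polynomial in the size of $\Gamma$ and the number of modes. No such algorithm is known. The problem is equivalent to vertex enumeration for polytopes \cite{Acuna1,Acuna2}, where the double description and pivoting methods are superpolynomial in the worst case \cite{ABS}. The modes containing a prescribed reaction cannot be listed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$ \cite{Acuna2,KBBEG}. Positive results are known for nondegenerate systems \cite{AF}, network polyhedra and their duals \cite{Provan}, $0/1$-polytopes \cite{BL}, totally unimodular covering polyhedra \cite{EM}, and polytopes of bounded branch-width \cite{RS}.

In this paper, we reverse the direction of \cite{JB} and use translations to compute modes. Write $L$ for the size of the input and $p-1$ for the number of modes produced so far. We prove the following bounds on the elapsed time.
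\begin{enumerate}
\item All modes can be listed in time $L^{O(1)}p^{\delta^*+1}$, where $\delta^*$ is the least deficiency of \emph{any} structural translation. Only $\Gamma$ is required as input (Theorem \ref{thm:main}).
\item The stoichiometric generators of a CRN of deficiency $\delta$ can be listed in time $L^{O(1)}p^{\delta+1}$, however many cyclic generators there are (Theorem \ref{thm:stoich}). These are the modes targeted by translation algorithms and by subnetwork tests for multistationarity \cite{CFRS}.
\item The modes can be listed in time $L^{O(c+1)}p^{\delta+2c+2}$ if a translation of deficiency $\delta$ is known after $c$ currency species, such as ATP, have been erased. A similar bound holds if every reaction consumes at most one species other than the currency species (Theorems \ref{thm:currency} and \ref{thm:rank}).
\end{enumerate}
We also treat networks assembled from modules of small deficiency along small interfaces (Theorem \ref{thm:modules}). To our knowledge, an output-polynomial bound was not previously available even for networks of deficiency two.

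The main idea can be seen in the deficiency one network
\begin{equation}
\label{running}
X \xrightarrow{r_1} Y \xrightarrow{r_2} Z, \qquad X \xrightarrow{r_3} Z \xrightarrow{r_4} X, \qquad 2Y+Z \xrightarrow{r_5} 3X.
\end{equation}
The mode $(2,0,1,0,1)$ is not a cycle. Contracting its reactions $r_1,r_3,r_5$ leaves a system of deficiency zero, consisting of the two loops $r_2$ and $r_4$. These loops correspond to the two adjacent modes $(3,1,0,0,1)$ and $(0,0,1,1,0)$. In general, contracting a mode which is not a cycle lowers the deficiency. Contracting a cycle need not do so, but the cycles lie in a common hyperplane, and we never need to contract a mode in that hyperplane. A suitable hyperplane can be found by trial and error, which is why the translation need not be known.

The closest earlier result is that of Provan \cite{Provan}, who finds the neighbors of a degenerate network flow through cycles in an auxiliary graph. Translated to CRNs, it gives the case $\delta=1$ of Theorem \ref{thm:stoich}. Recursive computation of neighbors goes back, in dual form, to Chand and Kapur \cite{CK}. Balinski's connectivity argument \cite{Balinski} has been used to skip expensive subproblems in such recursions \cite{BDS}. Backtracking with linear programming tests, which we use in Section \ref{sec:currency}, is studied in \cite{BL,FLM}. The merging step of Theorem \ref{thm:modules}, and the idea of counting partial solutions in terms of vertices, are due to Reimers and Stougie \cite{RS}.

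Section \ref{sec:background} collects the terminology and the known algorithms on which we rely. Section \ref{sec:main} contains the new algorithms and their analysis. Section \ref{sec:examples} applies them to two families of networks, and Section \ref{sec:conclusions} discusses their limitations. Our notation is as follows:
\begin{itemize}
\item For $v\in\RR^E$ and $S\subseteq E$, $v_S$ is the restriction of $v$ to $S$, and $\supp(v)=\{i\in E\mid v_i\neq0\}$.
\item For a matrix $A$, $A_S$ is the submatrix formed by the columns in $S$.
\item For a subspace $K\subseteq\RR^E$, $K^+=K\cap\RR^E_{\geq0}$.
\item Exponents written $O(\cdot)$ hide absolute constants.
\end{itemize}

\section{Background}
\label{sec:background}

Our terminology for networks follows \cite{JB}. Since the algorithms are recursive, we define modes for arbitrary subspaces.

\subsection{Chemical Reaction Networks}

A CRN $(\Sp,\C,\R)$ consists of a finite set of \emph{species} $\Sp$, a finite set of \emph{complexes} $\C\subseteq\mathbb{Z}_{\geq0}^{\Sp}$, and a set of \emph{reactions} $\R$, which are the edges of a directed graph on $\C$. We allow loops and parallel edges in all graphs. Let $Y$ be the matrix whose columns are the complexes, and let $I_a$ be the incidence matrix of the graph. The \emph{stoichiometric matrix} is $\Gamma=YI_a$, and the \emph{deficiency} is
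\begin{equation}
\label{deficiency}
\delta=\dim(\ker Y\cap\im I_a)=\dim\ker\Gamma-\dim\ker I_a.
\end{equation}

For a directed graph $G$ with edge set $E$, let $Z(G)\subseteq\RR^E$ be the kernel of its incidence matrix. Its elements are called \emph{circulations}. A subspace is \emph{graphic} if it equals $DZ(G)$ for some graph $G$ and some positive diagonal matrix $D$. Cycles and paths never repeat vertices.

\subsection{Structural Translation}

\begin{dfn}
Two CRNs are \emph{structural translations} of one another if they have the same stoichiometric matrix. We write $\delta^*$ for the least deficiency of a structural translation of a given CRN. For a subspace $K$, we define
\[
\gamma(K)=\min\{\dim K-\dim Z \mid Z\subseteq K \text{ is graphic}\}.
\]
\end{dfn}

The minimum exists because $\{0\}$ is the space of circulations of a forest. Applying \eqref{deficiency} to an optimal translation gives
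\begin{equation}
\label{gamma}
\gamma(\ker\Gamma)\leq\delta^*\leq\delta.
\end{equation}

\subsection{Elementary Flux Modes}

\begin{dfn}
A \emph{mode} of a subspace $K\subseteq\RR^E$ is a nonzero vector of $K^+$ whose support is minimal among such vectors. Positive multiples are identified. The \emph{elementary flux modes} of a CRN are the modes of $\ker\Gamma$. Those in $\ker I_a$ are \emph{cyclic generators}, and the others are \emph{stoichiometric generators}.
\end{dfn}

For $S\subseteq E$, the \emph{restriction} and \emph{contraction} of $K$ are
\[
K|S=\{v_S\mid v\in K,\ \supp(v)\subseteq S\},\qquad K/S=\{v_{E\setminus S}\mid v\in K\}.
\]
For $K=Z(G)$, these are the circulation spaces of the graphs obtained by deleting $E\setminus S$ and by contracting $S$, respectively. In particular, both operations preserve graphic subspaces. The modes of $Z(G)$ are the directed cycles of $G$, which we identify with their indicator vectors.

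\begin{lem}
\label{lem:basic}
Let $K\subseteq\RR^E$ be a subspace.
\begin{enumerate}
\item A nonzero $e\in K^+$ is a mode if and only if $\dim(K|\supp(e))=1$.
\item Every vector of $K^+$ is a nonnegative combination of modes.
\item If $T$ is the union of the supports of some vectors of $K$, then it is the union of at most $\dim(K|T)$ of these supports.
\end{enumerate}
\end{lem}

\begin{proof}
The first two parts are the standard description of the extreme rays of the pointed cone $K^+$ \cite{Schrijver}. For the third, take a minimal subfamily whose supports cover $T$. Each member is nonzero at a coordinate where the others vanish, so the subfamily is linearly independent.
\end{proof}

\begin{exa}
\label{exa:running}
The network \eqref{running} has
\[
\Gamma=\begin{bmatrix}-1&0&-1&1&3\\1&-1&0&0&-2\\0&1&1&-1&-1\end{bmatrix}.
\]
Its cyclic generators are $(0,0,1,1,0)$ and $(1,1,0,1,0)$, and its stoichiometric generators are $(2,0,1,0,1)$ and $(3,1,0,0,1)$. A deficiency zero network of rank two has at most three pairwise nonparallel reaction vectors. Here there are four, so $\delta^*=\delta=1$.
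\end{exa}

\subsection{Listing Algorithms}

An algorithm lists a set in \emph{incremental time} $T(p)$ if it outputs each element once, halts, and at every moment has used at most $T(p)$ steps, where $p-1$ elements have been output so far. The total time for $N$ elements is then at most $T(N+1)$. We suppress repeated modes by storing their supports in a binary trie, at polynomial cost per lookup.

Subspaces are given as kernels of rational matrices, and $L\geq2$ is the bit length of the input. Any sequence of restrictions and contractions of $K$ yields a subspace of the form $(K|S)/H$, which can be recomputed from the input by Gaussian elimination. These subspaces and their modes, scaled to primitive integer vectors, therefore have size $L^{O(1)}$ at every depth of a recursion.

\begin{pro}
\label{pro:known}
The following algorithms are known.
\begin{enumerate}
\item Given $K$, a set $J\subseteq E$, and a rational linear functional $g$, one can in polynomial time find a mode $e$ with $e_J=0$ and $g(e)>0$, or decide that there is none \cite{Schrijver}.
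\item Given $K$, one can in polynomial time decide whether it is graphic and, if so, find $G$ and $D$ with $K=DZ(G)$ \cite{BC}.
\item The directed cycles of a graph, and the directed paths between two given vertices, can be listed in incremental time $L^{O(1)}p$ \cite{Johnson,RT}.
\end{enumerate}
\end{pro}

\noindent The first algorithm finds a vertex maximizing $g$ on the polytope $\{v\in K^+\mid v_J=0,\ \sum_i v_i=1\}$. The second is stated in \cite{BC} with nonzero scale factors, and we make these positive by reversing edges.

\section{Main Results}
\label{sec:main}

We first describe how the contraction of a mode affects the other modes and the deficiency. We then turn these observations into algorithms.

\subsection{Contracting a Mode}

\begin{dfn}
Two modes $e,w$ of $K$ are \emph{adjacent} if $K|(\supp(e)\cup\supp(w))$ has dimension two. Let $e$ be a mode with support $H$, and let $z\in K/H$. Choose $v\in K$ with $v_{E\setminus H}=z$. The \emph{lift} of $z$ is
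\begin{equation}
\label{lift}
\hat z=v-te,\qquad t=\min_{i\in H}\frac{v_i}{e_i}.
\end{equation}
\end{dfn}

Two choices of $v$ differ by a multiple of $e$ by Lemma \ref{lem:basic}, so the lift is well defined. The next two lemmas are standard polyhedral facts, which we prove in the form needed here.

\begin{lem}
\label{lem:lift}
Let $e$ be a mode of $K$ with support $H$. Lifting is a bijection from the modes of $K/H$ to the modes of $K$ adjacent to $e$. Furthermore, every $v\in K^+$ is the sum of a real multiple of $e$ and a nonnegative combination of modes adjacent to $e$.
\end{lem}

\begin{proof}
Let $z$ be a mode of $K/H$. Then $\hat z\in K^+$, and $\hat z_i=0$ for some $i\in H$. Suppose $u\in K$ is supported in $H\cup\supp(z)$. Then $u_{E\setminus H}=\lambda z$ for some $\lambda$, and hence $u=\lambda\hat z+\mu e$ for some $\mu$. If also $u_i=0$, then $\mu=0$. Thus $\hat z$ is a mode adjacent to $e$. Since $\hat z$ restricts to $z$, lifting is injective.

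Conversely, let $w$ be adjacent to $e$, and put $z=w_{E\setminus H}\neq0$. Every vector of $K/H$ supported in $\supp(z)$ is the restriction of a linear combination of $e$ and $w$, so $z$ is a mode. Since $\supp(w)$ does not contain $H$, taking $v=w$ in \eqref{lift} gives $t=0$ and $\hat z=w$.

Finally, for $v\in K^+$, write $v_{E\setminus H}=\sum_j\lambda_jz_j$ with $\lambda_j\geq0$ and modes $z_j$ of $K/H$. Then $v-\sum_j\lambda_j\hat z_j$ is supported in $H$, so it is a multiple of $e$.
\end{proof}

\begin{lem}
\label{lem:connected}
Let $g$ be a linear functional which is positive on some mode of $K$.
\begin{enumerate}
\item Any two modes with $g>0$ are joined by a chain of adjacent modes, all with $g>0$.
\item Every mode with $g=0$ is adjacent to a mode with $g>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Scale all modes to have coordinate sum one. For modes $e$ and $v$, Lemma \ref{lem:lift} gives $v=te+\sum_j\lambda_jw_j$, where $\lambda_j\geq0$ and each $w_j$ is adjacent to $e$. Summing coordinates gives $t+\sum_j\lambda_j=1$. For any linear functional $h$, it follows that
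\[
h(v)-h(e)=\sum_j\lambda_j\big(h(w_j)-h(e)\big).
\]
A mode which does not maximize $h$ is therefore adjacent to one with a larger value of $h$. Taking $h=g$ proves part 2.

For part 1, choose $h$ with distinct values on distinct modes, and so close to $g$ that $g(e)<g(w)$ implies $h(e)<h(w)$ for all modes $e,w$. From any mode, an $h$-increasing chain leads to the unique maximizer of $h$, and $g$ never decreases along it. Joining two such chains proves the claim.
\end{proof}

For subspaces $K,Z\subseteq\RR^E$, put
\[
d(K,Z)=\dim K-\dim(K\cap Z).
\]
The deficiency of a CRN is $d(\ker\Gamma,\ker I_a)$. The following lemma says in particular that contracting a stoichiometric generator lowers it.

\begin{lem}
\label{lem:drop}
For every $S\subseteq E$, we have $d(K|S,Z|S)\leq d(K,Z)$ and $d(K/S,Z/S)\leq d(K,Z)$. If $e\in K\setminus Z$ has support $H$, then $d(K/H,Z/H)\leq d(K,Z)-1$.
\end{lem}

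\begin{proof}
Regard $\RR^S$ as a coordinate subspace of $\RR^E$. The number $d(K,Z)$ is the dimension of the image of $K$ in the quotient of $\RR^E$ by $Z$. The number $d(K|S,Z|S)$ is the dimension of the image of $K\cap\RR^S$ in the same quotient. The number $d(K/S,Z/S)$ is the dimension of the image of $K$ in the further quotient by $Z+\RR^S$. This proves both inequalities. When $S=H$, the further quotient kills the nonzero class of $e$.
\end{proof}

\begin{exa}
In Example \ref{exa:running}, take $e=(2,0,1,0,1)$. Then $K/H=\RR^{\{r_2,r_4\}}$ is the circulation space of two loops. For the loop $r_2$, we may take $v=(1,1,-1,0,0)$ in \eqref{lift}, which gives $t=-1$ and the lift $(3,1,0,0,1)$. For the loop $r_4$, the vector $v=(0,0,1,1,0)$ gives $t=0$ and is itself the lift.
\end{exa}

\subsection{Computing Elementary Flux Modes}
\label{sec:modes}

To \emph{expand} a mode $e$ of $K$ is to list the modes of $K/\supp(e)$ and lift them. Suppose that the modes span $K$ and that $g$ does not vanish on $K$. The \emph{$g$-search} begins with one mode having $g>0$ and one having $g<0$, whichever exist. At least one does, and they are found by Proposition \ref{pro:known}(1). The search then expands every mode with $g\neq0$ that it reaches.

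By Lemma \ref{lem:connected}, applied to $g$ and $-g$, the $g$-search reaches every mode, although it expands none with $g=0$. We would like $g$ to vanish on the cycles of an optimal translation. The following procedure $\List(K,k)$ finds an adequate $g$ without knowing that translation. It outputs modes of $K$ as soon as it meets them, and ends in either \emph{success} or \emph{failure}.

\subsubsection*{Step 1: Removing Blocked Reactions}

Use Proposition \ref{pro:known}(1) to find the set $S$ of coordinates which occur in some mode, and replace $K$ by $K|S$. This preserves the modes. Now $K$ contains a strictly positive vector, so its modes span it.

\subsubsection*{Step 2: Testing for Deficiency Zero}

If $K$ is graphic, list its modes by Proposition \ref{pro:known}(2,3) and report success. If $K$ is not graphic and $k=0$, report failure. Otherwise set $F=\emptyset$ and continue.

\subsubsection*{Step 3: Searching off a Hyperplane}

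Repeat the following round.
\begin{enumerate}
\item If $F$ spans $K$, report failure. Otherwise compute a functional $g$ which vanishes on $F$ but not on $K$.
\item Run the $g$-search. Expand a mode $e$ by calling $\List(K/\supp(e),k-1)$, lifting its outputs as they arrive. If $e$ was expanded successfully in an earlier round, reuse the stored result.
\item If the call for a mode $e$ fails, add $e$ to $F$ and begin a new round. If the search ends without a failed call, report success.
\end{enumerate}

\begin{thm}
\label{thm:main}
Given only the stoichiometric matrix of a CRN, its elementary flux modes can be listed in incremental time $L^{O(1)}p^{\delta^*+1}$. More generally, the modes of any rational subspace $K$ can be listed in incremental time $L^{O(1)}p^{\gamma(K)+1}$.
\end{thm}

\begin{proof}
A mode added to $F$ has $g\neq0$, so it enlarges the span of $F$. There are therefore at most $|E|+1$ rounds. Such a mode has $g=0$ in all later rounds, so each mode causes at most one recursive call. We establish three claims by induction on $k$.

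\emph{Every output is a mode, and on success every mode has been output.} This is clear in Step 2. In Step 3, all outputs are modes by Lemma \ref{lem:lift}. In a successful round, every expansion comes from a successful call and is therefore complete. That round is a full $g$-search, so it reaches every mode.

\emph{If $\gamma(K)\leq k$, the procedure succeeds.} By Lemma \ref{lem:drop}, after Step 1 there is still a graphic $Z\subseteq K$ with $d(K,Z)\leq k$. If Step 2 does not report success, then $Z\neq K$ and $k\geq1$. Let $e\notin Z$ be a mode with support $H$. Then $Z/H$ is a graphic subspace of $K/H$, and Lemma \ref{lem:drop} gives $\gamma(K/H)\leq k-1$. The call for $e$ therefore succeeds. It follows that $F\subseteq Z$ at all times, so $F$ never spans $K$.

\emph{Whether or not it succeeds, the procedure uses at most $(k+1)qp^{k+1}$ steps while it has output $p-1$ modes, where $q=L^{O(1)}$ does not depend on $k$.} Write $T_k(p)$ for the largest possible elapsed time with at most $p-1$ outputs. Steps 1 and 2 take at most $qp$ steps, so $T_0(p)\leq qp$. In Step 3, fewer than $p$ calls have been started. Each has output fewer than $p$ modes, since its outputs lift to distinct modes different from the one being expanded. Lifting these outputs, and scanning the stored lists in at most $|E|+1$ rounds, takes $L^{O(1)}p^2$ steps. Hence, for a suitable $q$,
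\[
T_k(p)\leq p\,T_{k-1}(p)+qp^2\leq(k+1)qp^{k+1}.
\]

Now run $\List(K,k)$ for $k=0,1,2,\ldots$ until it succeeds, suppressing repeated outputs. This happens for some $k\leq\gamma(K)\leq|E|$, and the elapsed time is at most $(|E|+1)^2qp^{\gamma(K)+1}$. The statement for CRNs follows from \eqref{gamma}.
\end{proof}

\begin{rem}
A failure of $\List(\ker\Gamma,k)$ proves that no structural translation has deficiency at most $k$. Success may come earlier than $k=\delta^*$. For a nondegenerate system, each $K/\supp(e)$ is a full coordinate space, which is graphic, so $k=1$ suffices.
\end{rem}

Flux balance models usually place bounds on the reactions. Bounding all of them adds only one to the exponent.

\begin{cor}
\label{cor:bounds}
Given $\Gamma$ and rational vectors $l,u$, the vertices of the polytope $P=\{v\mid\Gamma v=0,\ l\leq v\leq u\}$ can be listed in incremental time $L^{O(1)}p^{\delta^*+2}$.
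\end{cor}

\begin{proof}
Let $K'=\{(v-tl,\,tu-v,\,t)\mid v\in\ker\Gamma,\ t\in\RR\}$. Every nonzero nonnegative vector of $K'$ has $t>0$, so the modes of $K'$ correspond to the vertices of $P$. Let $G$ be the reaction graph of an optimal translation. The subspace $\{(z,-z,0)\mid z\in Z(G)\}$ has codimension $\delta^*+1$ in $K'$. It is graphic: replace each edge $x\to y$ by $x\to w\leftarrow y$ with a new vertex $w$, and add an isolated edge for $t$. Theorem \ref{thm:main} now applies.
\end{proof}

\subsection{Computing Stoichiometric Generators}

The cyclic generators may be exponentially more numerous than the stoichiometric generators. When the reaction graph is given, we can avoid paying for them.

\begin{thm}
\label{thm:stoich}
Given a CRN of deficiency $\delta$, its stoichiometric generators can be listed in incremental time $L^{O(1)}p^{\delta+1}$, where $p-1$ counts only the stoichiometric generators output so far.
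\end{thm}

\begin{proof}
Given $K$ and $G$ with $Z(G)\subseteq K$ and $d(K,Z(G))\leq\delta$, we list the modes of $K$ outside $Z(G)$. If $K=Z(G)$, there is nothing to do, so assume $\delta\geq1$. For each row $g$ of the incidence matrix of $G$, find and output a mode with $g>0$, if one exists.

Let $e$ be a mode that has been output, and let $H$ be its support. The set $H$ is a forest, since a nonzero circulation supported in $H$ would be a multiple of $e\notin Z(G)$. For $f\in H$, the edge $f$ is therefore not a loop of $G_f=G/(H\setminus\{f\})$. We process each such $e$ once, as follows.
\begin{enumerate}
\item[(a)] Recursively list the modes of $K/H$ outside $Z(G/H)$, and output their lifts. By Lemma \ref{lem:drop}, this call has parameter at most $\delta-1$.
\item[(b)] Then, for each $f\in H$, list the directed paths $z$ of $G_f-f$ from the tail of $f$ to its head. Each is a directed cycle of $G/H$. If $z$ is a mode of $K/H$, output its lift.
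\end{enumerate}

\emph{The outputs lie outside $Z(G)$.} In (a), this holds because circulations of $G$ restrict to circulations of $G/H$. In (b), the vector $z$ extends to some $v\in Z(G)$ with $v_f=-1$. Then $t<0$ in \eqref{lift}, and $v-te\notin Z(G)$.

\emph{Every mode outside $Z(G)$ is output.} The rows of the incidence matrix sum to zero, so some row $g$ is positive on such a mode. By Lemma \ref{lem:connected}, it suffices to show that processing a mode $e$ with $g(e)>0$ outputs every adjacent mode $\hat z$ with $g(\hat z)>0$. If $z\notin Z(G/H)$, this happens in (a). Otherwise $z$ is a directed cycle of $G/H$, and we may take $v\in Z(G)$ in \eqref{lift}. Then $0<g(\hat z)=-tg(e)$, so $v_f<0$ for some $f\in H$. In $G_f-f$, the edges of $z$ form either a directed cycle or a directed path between the ends of $f$. Since $v$ restricts to a circulation of $G_f$ with $v_f<0$, they form a path from the tail of $f$ to its head. Thus $\hat z$ is output in (b).

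\emph{Running time.} We must count the paths in (b) which are not modes. Let $z$ be one, with support $T$. By Lemma \ref{lem:basic}, $T$ is a union of supports of modes of $K/H$, each properly contained in $T$. A proper subset of a cycle supports no nonzero circulation, so all of these modes were listed in (a). There are consequently fewer than $p$ modes to choose from. Lemma \ref{lem:drop} gives
\[
\dim\big((K/H)|T\big)\leq\dim\big(Z(G/H)|T\big)+\delta-1=\delta,
\]
so at most $\delta$ of their supports cover $T$. There are thus at most $p^\delta$ possibilities for $z$.

For each $f$, the remaining paths listed so far lift to distinct outputs, so there are at most $p$ of them. Step (b) therefore takes $L^{O(1)}p^\delta$ steps for each $e$. As in Theorem \ref{thm:main}, we obtain $T_0(p)\leq qp$ and $T_\delta(p)\leq pT_{\delta-1}(p)+qp^{\delta+1}$ with $q=L^{O(1)}$. Hence $T_\delta(p)\leq(\delta+1)qp^{\delta+1}$.
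\end{proof}

\subsection{Currency Species}
\label{sec:currency}

Many metabolic networks resemble graphs only after a few widely shared species have been erased. Restoring such a species makes $\ker\Gamma$ smaller, whereas the deficiency measures how far $\ker\Gamma$ exceeds a space of circulations. A different argument is therefore needed.

\begin{dfn}
A matrix $A$ is \emph{single-substrate} if each column has at most one negative entry. It is a \emph{generalized network matrix} if each column also has at most one positive entry. Reaction $i$ \emph{consumes} row $u$ if $A_{ui}<0$, and \emph{produces} it if $A_{ui}>0$.
\end{dfn}

Let $A$ be single-substrate, let $K\subseteq\ker A$, and let $e$ be a mode of $K$ with support $H$. A row is a \emph{branch row} of $e$ if it has at least two consumers in $H$. The \emph{forcing graph} of $e$ has vertex set $H$, with an edge $i\to j$ whenever $i$ produces a row whose only consumer in $H$ is $j$. It is a reaction-to-reaction graph in the spirit of \cite{JB}, with a different rule for the edges.

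\begin{lem}
\label{lem:forcing}
Suppose $d(\ker A,K)\leq c$. Then $e$ has at most $c+1$ branch rows, and there are at most $2c+2$ vertices from which the whole forcing graph is reachable.
\end{lem}

\begin{proof}
Let $U$ be the set of nonzero rows of $A_H$. Since $Ae=0$, each row $u\in U$ has a producer in $H$ and $n_u\geq1$ consumers in $H$. Put $x=\sum_{u\in U}(n_u-1)$, and let $s$ be the number of reactions of $H$ which consume no row. Then $|H|=s+|U|+x$. There are at most $x$ branch rows, and together they have at most $2x$ consumers in $H$.

Consider the strong components of the forcing graph which no edge enters. The $s$ reactions just mentioned and the consumers of branch rows are singleton components of this kind. Let $t$ be the number of other such components, and let $T$ be one of them. Each reaction of $T$ is the only consumer in $H$ of one row, and these $|T|$ rows are distinct. All of their producers in $H$ lie in $T$, since no edge enters $T$. These rows of $A_H$ are thus supported in $T$ and annihilate $e_T\neq0$, so they are linearly dependent.

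Different components give disjoint sets of rows, so $\rank A_H\leq|U|-t$. By Lemma \ref{lem:drop},
\[
s+x+t\leq|H|-\rank A_H=\dim\big((\ker A)|H\big)\leq\dim(K|H)+c=c+1.
\]
In particular, $x\leq c+1$. Choose one vertex in each component which no edge enters. There are at most $s+2x+t\leq2c+2$ chosen vertices, and every vertex is reachable from one of them.
\end{proof}

\begin{thm}
\label{thm:currency}
Given a single-substrate matrix $A$ and a subspace $K\subseteq\ker A$ with $d(\ker A,K)\leq c$, the modes of $K$ can be listed in incremental time $L^{O(c+1)}p^{2c+2}$. In particular, this holds for a CRN in which every reaction has a net consumption of at most one species outside a given set of $c$ species.
\end{thm}

\begin{proof}
For the last statement, obtain $A$ by deleting those $c$ rows of $\Gamma$. In general, let $A$ have $m$ rows, in a fixed order. For each set $X$ of at most $c+1$ rows and each reaction $i$, we explore a search tree.

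A node of the tree is a partial function $\chi$ which assigns a consumer $\chi(u)$ to some of the rows $u\notin X$. The root is the empty function. Put
\[
T(\chi)=\{i\}\cup\im\chi,\qquad
J(\chi)=\{j\mid j \text{ consumes some } u\in\operatorname{dom}\chi \text{ and } j\neq\chi(u)\}.
\]
Suppose a reaction of $T(\chi)$ produces a row outside $X\cup\operatorname{dom}\chi$, and let $u$ be the first row with this property. The children of $\chi$ are its extensions by a consumer of $u$. If there is no such row, then $\chi$ is \emph{closed} and has no children.

A \emph{witness} for $\chi$ is a mode $w$ of $K$ with $w_i>0$ and $w_{J(\chi)}=0$. At each node we look for a witness by Proposition \ref{pro:known}(1). If there is none, we discard the node. Otherwise we output the witness and explore the children, and if the node is closed we record $T(\chi)$. When all trees have been explored, we form, for each $X$, every union of at most $2c+2$ sets recorded for $X$. We test whether the union is the support of a mode and, if it is, output that mode.

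\emph{Every mode is output.} Let $e$ be a mode, let $X$ be its set of branch rows, and let $i\in\supp(e)$. Descend the tree by assigning to each row its only consumer in $\supp(e)$. Then $e$ is a witness at every node visited. The descent ends at a closed node, where $T(\chi)$ is the set of vertices reachable from $i$ in the forcing graph. By Lemma \ref{lem:forcing}, $\supp(e)$ is one of the unions tested.

\emph{Running time.} A witness for a node is a witness for all of its ancestors. We claim that a witness $w$ for $\chi$ is positive on $T(\chi)$. This holds at the root. When a row $u$ is added to the domain, it is produced by a reaction on which $w$ is positive, by induction. Since $(Aw)_u=0$, the vector $w$ is positive on some consumer of $u$. Every consumer other than $\chi(u)$ lies in $J(\chi)$, which proves the claim.

It follows that two children of one node cannot share a witness, since the consumer chosen by either is forbidden by the other. The nodes witnessed by a given mode therefore lie on a single path from the root. When $p-1$ modes have been output, each tree has had at most $(m+1)p$ retained nodes, of which at most $p-1$ are closed. There are at most $|E|(m+1)^{c+1}$ trees, so exploring them takes $L^{O(c+1)}p$ steps. At most $(m+1)^{c+1}(|E|p)^{2c+2}$ unions are then tested, each by Gaussian elimination.
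\end{proof}

We now allow $K$ to differ from the kernel of a generalized network matrix in both directions.

\begin{thm}
\label{thm:rank}
Given a subspace $K$ and a generalized network matrix $A$ with $d(K,\ker A)\leq a$ and $d(\ker A,K)\leq c$, the modes of $K$ can be listed in incremental time $L^{O(c+1)}p^{a+2c+2}$. In particular:
\begin{enumerate}
\item If erasing $c$ species from a CRN leaves a network with a given structural translation of deficiency $\delta$, then its elementary flux modes can be listed in incremental time $L^{O(c+1)}p^{\delta+2c+2}$.
\item If $\rank(\Gamma-A)\leq k$ for a given generalized network matrix $A$, then the modes of $\ker\Gamma$ can be listed in incremental time $L^{O(k+1)}p^{3k+2}$.
\end{enumerate}
\end{thm}

\begin{proof}
We first check that restrictions and contractions of $\ker A$ are again kernels of generalized network matrices. Restriction deletes columns. To contract a coordinate $i$, we eliminate its variable:
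\begin{itemize}
\item If column $i$ is zero, delete it.
\item If it has one nonzero entry, delete that row and the column.
\item If $A_{ui}<0<A_{vi}$, replace rows $u$ and $v$ by the single row $A_{vi}A_{u,\cdot}+|A_{ui}|A_{v,\cdot}$, and delete the column.
\end{itemize}
The last operation is a positive combination of rows, so it increases neither the number of positive nor the number of negative entries in any column. We may take $A$ to be integral. The bit length of an entry in a merged row is then at most one more than the sum of the largest bit lengths in the two rows. Each original row contributes to at most one current row, so all sizes remain polynomial.

Now apply Step 1 of Section \ref{sec:modes} to $K$, and restrict $A$ accordingly. If $K\subseteq\ker A$, use Theorem \ref{thm:currency}. Otherwise some row $g$ of $A$ does not vanish on $K$, and we run the $g$-search. Each mode to be expanded lies outside $\ker A$. By Lemma \ref{lem:drop}, contracting its support in both subspaces gives an instance with parameters $a-1$ and $c$, which we solve recursively. With $q=L^{O(c+1)}$, the time satisfies $T_0(p)\leq qp^{2c+2}$ and $T_a(p)\leq pT_{a-1}(p)+qp^{2c+2}$. Hence $T_a(p)\leq(a+1)qp^{a+2c+2}$, and we may assume $a\leq|E|$.

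For part 1, let $A$ be the incidence matrix of the translation, and let $K_0$ be the kernel of the reduced stoichiometric matrix. Then $\ker A$ and $K=\ker\Gamma$ are subspaces of $K_0$ of codimension $\delta$ and at most $c$, respectively. This gives $d(K,\ker A)\leq\delta$ and $d(\ker A,K)\leq c$. For part 2, the two kernels have the same intersection with $\ker(\Gamma-A)$, so we may take $a=c=k$.
\end{proof}

\begin{rem}
Extending Theorem \ref{thm:rank} to all single-substrate matrices, even with one exceptional reaction, would solve the general problem. Indeed, for any $\Gamma$ and sufficiently large $M$, the matrix
\[
\begin{bmatrix}\Gamma+M\mathbf{1}\mathbf{1}^T&-M\mathbf{1}\\ \mathbf{1}^T&-1\end{bmatrix}
\]
has negative entries only in its last column, and the modes of its kernel correspond to those of $\ker\Gamma$.
\end{rem}

\subsection{Modular Networks}

The deficiency need only be small locally. For $S\subseteq\R$, we call $\im\Gamma_S\cap\im\Gamma_{\R\setminus S}$ the \emph{interface} of $S$. Its dimension is at most the number of species changed by reactions on both sides.

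\begin{dfn}
A \emph{modular decomposition of width $k$} is a rooted binary tree of nonempty subsets of $\R$ such that:
\begin{enumerate}
\item the root is $\R$, and each internal node is the disjoint union of its two children;
\item the interface of every node has dimension at most $k$;
\item the subnetwork at every leaf has $\delta^*\leq k$.
\end{enumerate}
\end{dfn}

\begin{thm}
\label{thm:modules}
Given $\Gamma$ and a modular decomposition of width $k\geq1$, the $N$ elementary flux modes can be listed in total time $L^{O(1)}(N+2)^{O(k^2)}$.
\end{thm}

\begin{proof}
Let $K=\ker\Gamma$, and for a node $S$ put $K_S=K/(\R\setminus S)$. Call $T\subseteq S$ a \emph{trace} on $S$ if $\dim\ker\Gamma_T\leq1$ and $T=\supp(v)\cap S$ for some $v\in K^+$. This can be tested by Gaussian elimination and Proposition \ref{pro:known}(1). For every mode $e$, the set $\supp(e)\cap S$ is a trace.

The map $y\mapsto\Gamma_Sy$ sends $K_S$ into the interface of $S$. Every trace $T$ therefore satisfies
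\begin{equation}
\label{trace}
\dim(K_S|T)\leq k+1.
\end{equation}
By Lemma \ref{lem:basic}, $T$ is a union of at most $k+1$ sets $\supp(e)\cap S$ with $e$ a mode. Thus there are at most $(N+1)^{k+1}$ traces on $S$.

For every node $S$, we compute a family of traces which contains $\supp(e)\cap S$ for all modes $e$. At an internal node, we form the union of each pair of sets from the children's families and keep those which are traces. At the root, the nonempty traces are precisely the supports of the modes. It remains to treat a leaf $S$.

Put $\varphi(v)=\Gamma_Sv_S$. We first find a set $M$ of modes whose images generate the cone $\varphi(K^+)$. Begin with $M=\emptyset$. Within the interface, the cone generated by $\varphi(M)$ is described by $(|M|+2)^{O(k)}$ inequalities, which can be found by trying all subsets of at most $k$ generators. If Proposition \ref{pro:known}(1) finds a mode whose image violates one of them, add it to $M$ and repeat. There are at most $N$ additions.

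For each subset $\{w_1,\ldots,w_h\}\subseteq M$ with $0\leq h\leq k$, consider
\[
K'=\Big\{(y,\mu)\in\RR^S\times\RR^h \;\Big|\; \Gamma_Sy=\sum_{j=1}^h\mu_j\varphi(w_j)\Big\}.
\]
This contains $\ker\Gamma_S\times\{0\}$ with codimension at most $k$. Appending zero coordinates preserves graphic subspaces, so $\gamma(K')\leq2k$.

Let $(y,\mu)$ be a mode of $K'$. The vector equal to $y$ on $S$ and to $\sum_j\mu_jw_j$ off $S$ lies in $K^+$. Furthermore, $\dim\ker\Gamma_{\supp(y)}\leq1$ by Lemma \ref{lem:basic}. Hence $\supp(y)$ is a trace. Since modes are determined by their supports, $K'$ has at most $2^k(N+1)^{k+1}$ modes. We list them by Theorem \ref{thm:main} and collect the sets $\supp(y)$. The family at $S$ consists of the traces which are unions of at most $k+1$ collected sets.

To see that this family suffices, let $e$ be a mode of $K$. By Carath\'eodory's theorem, $\varphi(e)=\sum_j\mu_j\varphi(w_j)$ for some such subset of $M$ and some $\mu\geq0$. Then $(e_S,\mu)$ is a nonnegative combination of modes of the corresponding $K'$, so $\supp(e)\cap S$ is a union of collected sets. By \eqref{trace} and Lemma \ref{lem:basic}(3), applied in $K_S$, at most $k+1$ of them are needed.

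Each node takes time $L^{O(1)}(N+2)^{O(k^2)}$, and there are fewer than $2|\R|$ nodes.
\end{proof}

When every leaf is a single reaction, this recovers the output-polynomial bound of \cite{RS} for bounded branch-width, with a larger exponent. Here the leaves may be arbitrarily large and may have arbitrarily large branch-width.

\section{Examples}
\label{sec:examples}

The first example shows the benefit of measuring deficiency after translation. The second shows why currency species cannot simply be imposed at the end of a computation.

\subsection{Example: Protein Modification}

Let $D$ be a loopless directed graph on the forms $S_1,\ldots,S_n$ of a protein. Suppose that each edge $a=(i,j)$ is realized by a mechanism
\[
S_i+E_a\rightleftarrows C_a\longrightarrow S_j+E_a,
\]
where the intermediates $C_a$ are distinct but the enzymes $E_a$ may be shared. Translate this mechanism by the sum of all enzymes other than $E_a$. Each resulting complex contains a species, $S_i$ or $C_a$, which occurs in no other complex. The complexes are therefore linearly independent, and $\delta^*=0$. The original deficiency is unbounded in this family: for sequential distributive phosphorylation by one kinase and one phosphatase, it equals the number of sites.

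Now add $k$ reactions of arbitrary stoichiometry, such as overall reactions for assembly or growth. By \eqref{deficiency}, each raises the deficiency by at most one, so $\delta^*\leq k$. Theorem \ref{thm:main} lists the modes in incremental time $L^{O(1)}p^{k+1}$ without being told which reactions were added. When $D$ is complete, there are at least $(n-1)!$ modes, and the branch-width is unbounded because the column matroid has the cycle matroid of a complete graph on $n$ vertices as a minor. The modes need not be $0/1$ vectors, as is required in \cite{JB}.

\subsection{Example: One Currency Species}

For $n\geq2$, take the network
\[
X_{i-1}\xrightarrow{a_i}X_i,\qquad X_{i-1}+2T\xrightarrow{b_i}X_i\quad(i=1,\ldots,n),\qquad X_n\xrightarrow{r_0}X_0+T.
\]
Its steady state equations are $v_{a_i}+v_{b_i}=v_{r_0}$ and $v_{r_0}=2\sum_iv_{b_i}$. The fluxes $v_{b_i}\geq0$ may be chosen freely, so there are exactly $n$ modes and no reaction is blocked. The $i$th mode has the single branch row $X_{i-1}$. Erasing $T$ leaves a network with $2^n$ modes. Listing these first and then balancing $T$ takes exponential time, whereas Theorem \ref{thm:currency} applies with $c=1$.

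More generally, let each edge of an arbitrary directed graph produce or consume a prescribed amount of $T$, and add the reaction $T\to\emptyset$. The modes using this last reaction correspond to the cycles with a net production of $T$. By \cite{KBBEG}, they cannot be listed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$. Theorem \ref{thm:currency} nevertheless lists the full set of modes of the same networks in incremental time $L^{O(1)}p^4$.

\section{Conclusions}
\label{sec:conclusions}

We have shown that elementary flux modes can be listed in incremental polynomial time on every class of networks which admit structural translations of bounded deficiency. The existence of such a translation is enough, since the algorithm does not need to find it. Output-polynomial bounds persist under flux bounds, under a bounded number of currency species, and under modular assembly.

Three limitations suggest further work.
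\begin{enumerate}
\item Our exponents grow with the deficiency, so we do not obtain an output-polynomial algorithm for arbitrary networks. Nor do we obtain one for all networks with unitary modes, the class to which the procedure of \cite{JB} is applied.
\item Theorem \ref{thm:rank} requires the matrix $A$ as input. It would be useful to remove this requirement, as Theorem \ref{thm:main} does for the translation.
\item The results are worst-case bounds, and we have not implemented the algorithms. In particular, we do not know the least $k$ for which $\List(\ker\Gamma,k)$ succeeds on typical curated models.
\end{enumerate}

\end{document}
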